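# Sharp limits of self adaptive spectral steps without projection for strongly monotone equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of Koorapetse and Kaelo scales the residual by a shifted secant Rayleigh quotient $\lambda_k+r$, where $\lambda_k$ is the reciprocal of the Barzilai–Borwein step. We determine what such steps achieve in the iteration $x_{k+1}=x_k-\alpha_kF(x_k)$, with no line search, projection or conjugate terms. The map $F$ is $\mu$-strongly monotone and Lipschitz, with a $\nu$-Hölder Jacobian ($\nu=0$ means no differentiability). The smoothness constants and the initial residual are normalized, and the worst case includes the starting points.

For $\alpha_k=\kappa(\lambda_k+r)$ we find the convergence threshold for $\kappa$ up to a constant factor. When $r=0$, the best $\kappa$ needs $\Theta(\mu^{-(3+\nu)/(1+\nu)}\log(1/\epsilon))$ iterations. For $\nu>0$, the best rule that uses only the latest values of $s^Ty/s^Ts$ and $\|y\|/\|s\|$, and converges for every $\mu$, needs $\Theta(\mu^{-(1+3\nu)/(2\nu)}\log(1/\epsilon))$ iterations. For $\nu=0$, no rule using only a fixed number of recent values of these two quotients converges for every $\mu$. In contrast, the recursion $\alpha_k=\sqrt{\alpha_{k-1}\lambda_k}$ always converges, at the best worst-case rate possible for steps along the residual.

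**Keywords:** Spectral residual method, Self adaptive step, Strongly monotone equations, Lower complexity bounds

**AMS Subject Classification:** 65H10, 65K05, 90C56, 90C60, 47H05

## Introduction

We consider the system
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is strongly monotone and Lipschitz continuous. Write $F_k=F(x_k)$, $s_{k-1}=x_k-x_{k-1}$, $y_{k-1}=F_k-F_{k-1}$ and
$$\lambda_k=\frac{s_{k-1}^Ty_{k-1}}{s_{k-1}^Ts_{k-1}}.$$
Spectral methods usually multiply $F_k$ by the Barzilai–Borwein step $1/\lambda_k$ [2] or a variant of it. They are globalized by a line search, as in La Cruz, Martínez and Raydan [3], or by the hyperplane projection of Solodov and Svaiter [4], as in Liu and Li [5].

Koorapetse and Kaelo [1] invert this parameter. Their method, SASCGM, uses $d_0=-F_0$ and
$$d_k=-(\lambda_k+r)F_k+\frac{(F_k^T\hat y_{k-1})d_{k-1}-(F_k^Td_{k-1})\hat y_{k-1}}{-\eta F_{k-1}^Td_{k-1}+\tau_k\|d_{k-1}\|\|\hat y_{k-1}\|}, \tag{2}$$
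where $\hat y_{k-1}=y_{k-1}+rs_{k-1}$, $r\in(0,1)$, $\eta>0$ and $\tau_k>1/(\lambda_k+r)$. (The maximum in their denominator always equals the expression shown.) They backtrack from a fixed step $\kappa$, and omit the projection whenever the trial point does not increase the residual. Their convergence argument, however, uses an inequality from [4] that concerns projected steps.

This raises the question of how far one can go with the inverted parameter alone. There is reason to expect something from it. Zarantonello's classical step [6] for a $\mu$-strongly monotone, $L$-Lipschitz map is $\mu/L^2$, and $\kappa\lambda_k$ is this step with $\mu$ replaced by a measurement.

The closest earlier results that we know concern gradients. The Barzilai–Borwein method converges on strictly convex quadratics [7], and Yang and Yuan [8] recently found its sharp asymptotic rate. Burdakov, Dai and Huang [9] showed that it can cycle on a strongly convex function. Malitsky and Mishchenko [10] obtained convergence without a line search by limiting the growth of the step; see also Ou and Themelis [11]. For monotone operators, adaptive methods without a line search are given in [12, 13].

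Our lower bounds concern steps along the current residual. They do not apply to extragradient steps, which need only $O((L/\mu)\log(1/\epsilon))$ iterations [14]. Unlike a counterexample to a particular formula, they cover arbitrary functions of the secant quotients. Table 1 summarizes the results in the terminology of the next section.

**Table 1** Worst-case iterations divided by $\log(1/\epsilon)$, as $\mu\to0$, up to factors depending only on $\nu$

| Step along $-F_k$ | $\nu=0$ | $0<\nu<1$ | $\nu=1$ |
|---|---|---|---|
| $\kappa\lambda_k$, with the best $\kappa$ for the given $\mu$ | $\mu^{-3}$ | $\mu^{-(3+\nu)/(1+\nu)}$ | $\mu^{-2}$ |
| Best rule of memory one that converges for every $\mu$ | none exists, for any finite memory | $\mu^{-(1+3\nu)/(2\nu)}$ | $\mu^{-2}$ |
| $\sqrt{\alpha_{k-1}\lambda_k}$ | $\mu^{-2}$ | $\mu^{-2}$ | $\mu^{-2}$ |

Thus the unshifted parameter of [1] has optimal order when the Jacobian is Lipschitz, and under no weaker Hölder condition.

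The "Algorithm" section fixes the setting. The upper bounds are proved in "Convergence analysis" and the lower bounds in "Divergence analysis". Every example is planar.

## Algorithm

Define the *secant quotient*
$$\zeta_k=\lambda_k+i\,\frac{\|y_{k-1}-\lambda_ks_{k-1}\|}{\|s_{k-1}\|},\qquad\text{so that}\quad|\zeta_k|=\frac{\|y_{k-1}\|}{\|s_{k-1}\|}.$$
This encoding is the one used in scaled relative graphs [15]. In $\mathbb R^2=\mathbb C$ we have $\zeta_k=y_{k-1}/s_{k-1}$ whenever this ratio has nonnegative imaginary part.

Let $D=\{\zeta:\operatorname{Re}\zeta>0,\ \operatorname{Im}\zeta\ge0,\ |\zeta|\le1\}$. A *rule of memory $p$* is any function $\phi:D^p\to(0,\infty)$; no continuity is assumed. Examples are $\kappa(\lambda_k+r)$, both Barzilai–Borwein steps, their means and truncations, and their minima over a fixed window. A rule has no separate access to $k$, $\|F_k\|$ or earlier step lengths.

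**Algorithm 1** Spectral iteration with rule $\phi$

1. Take points $x_{-p},\dots,x_0$, with consecutive points distinct. Set $k=0$.
2. If $F_k=0$, stop.
3. Set $\alpha_k=\phi(\zeta_{k-p+1},\dots,\zeta_k)$ and
$$x_{k+1}=x_k-\alpha_kF_k. \tag{3}$$
4. Increase $k$ by one and return to Step 2.

**Assumption 1** Let $0<\mu\le1$ and $0\le\nu\le1$. For all $x,y\in\mathbb R^n$:

(i) $(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2$;

(ii) $\|F(x)-F(y)\|\le\|x-y\|$;

(iii) if $\nu>0$, then $F$ is differentiable and $\|F'(x)-F'(y)\|\le\|x-y\|^\nu$.

Let $\mathcal F_\nu(\mu)$ be the class of these maps, in all dimensions. We consider starts with $\|F_0\|\le1$. This is only a normalization. Given bounds $L$, $M$ and $G$ on the Lipschitz constant, Hölder constant and initial residual, replace $F$ by $F(Gx/\bar L)/G$, where $\bar L=\max\{L,(MG^\nu)^{1/(1+\nu)}\}$. This divides $\mu$ by $\bar L$.

A rule is *$\nu$-universal* if, for every $\mu$, every $F\in\mathcal F_\nu(\mu)$ and every such start, the run stops or $F_k\to0$. A run *diverges* if $\|F_k\|\to\infty$. For $0<\epsilon\le1/2$, let $N_\nu(\phi,\mu,\epsilon)$ be the supremum, over $\mathcal F_\nu(\mu)$ and the starts, of the first $k\ge0$ with $\|F_k\|\le\epsilon$. For $\nu>0$ put
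$$\gamma=\frac{1+\nu}{2\nu}\ge1,\qquad c_\nu=\tfrac12\,4^{-1/\nu}\le\tfrac18 .$$

## Convergence analysis

Put $a_k=\alpha_k\lambda_{k+1}$. Assumption 1 gives $\mu\le\lambda_k\le1$.

**Lemma 1** *For any positive steps in (3),*
$$\|F_{k+1}\|^2\le(1-2a_k+\alpha_k^2)\|F_k\|^2. \tag{4}$$

*Proof* Since $s_k=-\alpha_kF_k$, we have $F_k^Ty_k=-a_k\|F_k\|^2$ and $\|y_k\|\le\alpha_k\|F_k\|$. Expand $\|F_k+y_k\|^2$. □

The step $\alpha_k$ is chosen from $\lambda_k$, but its benefit depends on $\lambda_{k+1}$. The next lemma shows how smoothness links the two.

**Lemma 2** *Let $\nu>0$, $k\ge1$ and $\|F_{k-1}\|,\|F_k\|\le2$. With $\delta=(\lambda_k/16)^{1/\nu}$,*
$$a_{k-1}+a_k\ge\tfrac12\lambda_k\min\{\alpha_k,\delta\}.$$

*Proof* If $\alpha_{k-1}\ge\delta$, then $a_{k-1}\ge\lambda_k\delta$ and we are done. Otherwise put $e_j=F_j/\|F_j\|$. From $\|F_k-F_{k-1}\|\le\delta\|F_{k-1}\|$ we get $\|e_k-e_{k-1}\|\le2\delta$.

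By the mean value theorem, $e_{k-1}^TF'(z)e_{k-1}=\lambda_k$ for some $z\in[x_{k-1},x_k]$. For $0\le t\le\delta$ we have $\|x_k-tF_k-z\|\le4\delta$, so
$$e_k^TF'(x_k-tF_k)e_k\ge\lambda_k-4\delta-(4\delta)^\nu\ge\lambda_k-8\delta^\nu=\lambda_k/2.$$
The left side is nonnegative for every $t$, and its integral over $[0,\alpha_k]$ equals $a_k$. □

**Lemma 3** *Let $\phi$ have memory one and let $\underline\alpha>0$. Suppose that, whenever $\lambda=\operatorname{Re}\zeta\ge\mu$, we have $\underline\alpha\le\phi(\zeta)\le1$ and at least one of the following:*

(a) $\phi(\zeta)^2\le\underline\alpha\lambda/2$;

(b) $\nu>0$ *and* $\phi(\zeta)\le c_\nu\lambda^\gamma$.

*Then $\|F_k\|\le2\exp(-k\underline\alpha\mu/2)$ on $\mathcal F_\nu(\mu)$.*

*Proof* Suppose inductively that $\|F_j\|\le2$ for $0\le j\le k$. We claim that
$$\alpha_j^2\le\tfrac12(a_{j-1}+a_j),\qquad1\le j\le k.$$
In case (a) this follows from $a_{j-1}\ge\underline\alpha\lambda_j$. In case (b) we have both $\alpha_j^2\le\lambda_j\alpha_j/4$ and $\alpha_j^2\le\frac14\lambda_j(\lambda_j/16)^{1/\nu}$, so it follows from Lemma 2.

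Summing gives $\sum_{j=0}^k\alpha_j^2\le1+\sum_{j=0}^ka_j$. By (4),
$$\|F_{k+1}\|^2\le\exp\Big(1-\sum_{j=0}^ka_j\Big)\le\exp\big(1-(k+1)\underline\alpha\mu\big).$$
Since $\sqrt e<2$, the induction closes. □

Smoothness becomes unnecessary if the previous step length is retained. The idea of tying consecutive steps together so that an estimate telescopes comes from [10], where a different rule is used for gradients.

**Theorem 1** *Let $F\in\mathcal F_0(\mu)$, and use (3) with $\alpha_0=1$ and $\alpha_k=\sqrt{\alpha_{k-1}\lambda_k}$. Then, for $k\ge1$,*
$$\|F_k\|\le\sqrt e\,(1-\mu^2)^{k/2}\|F_0\|.$$
*No choice of real steps in (3) improves this bound by more than the factor $\sqrt e$, even on linear maps with $\mu$ known.*

*Proof* By induction $\mu\le\alpha_j\le1$. Since $a_j=\alpha_{j+1}^2$, the first $k$ factors in (4) have sum
$$k+1-\alpha_k^2-\sum_{j=1}^k\alpha_j^2\le(k+1)(1-\mu^2).$$
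They are nonnegative, so their product is at most $(1+1/k)^k(1-\mu^2)^k$.

The last assertion is the classical rotation example. For $F(x)=\zeta x$ with $\zeta=\mu+i\sqrt{1-\mu^2}$, every real $\alpha$ satisfies $|1-\alpha\zeta|^2\ge1-\mu^2$. □

## Divergence analysis

We now work in $\mathbb C$. All secant quotients in our runs have imaginary part $1/2$, so we write
$$\varphi(t_1,\dots,t_p)=\phi(t_1+i/2,\dots,t_p+i/2).$$

**Lemma 4** *Let $p=1$, $0<\lambda\le1/10$ and $\alpha=\varphi(\lambda)$. Consider $F(x)=(\lambda+i/2)x$, which belongs to every $\mathcal F_\nu(\lambda)$, with $|F_0|=1$. If $\alpha\ge8\lambda$, the run diverges and $|F_k|\ge1$ for all $k\ge0$. Otherwise it needs at least $\log(1/\epsilon)/(2\alpha\lambda)$ iterations to reach $|F_k|\le\epsilon$.*

*Proof* Each step multiplies $|F_k|^2$ by $(1-\alpha\lambda)^2+\alpha^2/4$. This exceeds $1$ if $\alpha\ge8\lambda$. Otherwise $\alpha\lambda<0.08$, and the factor is at least $e^{-4\alpha\lambda}$. □

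The main construction makes short and long steps alternate. Each short step lies in a small region where $\lambda_k$ is large. This provokes a long step, which moves outward and lands in the next such region.

**Lemma 5** *For each $\nu\in[0,1]$ there is $\theta\in(0,1/10)$ with the following property. Let $p=1$, $0<\lambda'<\lambda\le1/10$, $\alpha=\varphi(\lambda)$ and $\beta=\varphi(\lambda')$. Suppose that*
$$\alpha\le\theta,\qquad\lambda'\le\theta\min\{\alpha,\lambda\},\qquad\beta\lambda\le2\alpha\lambda', \tag{5}$$
*and, if $\nu>0$, that*
$$\lambda^{2\gamma}\le\theta\alpha\lambda'. \tag{6}$$
*Then some $C^\infty$ planar map in $\mathcal F_\nu(\lambda'/3)$ has a divergent run with $|F_k|\ge|F_0|=1$ for all $k\ge0$.*

*Proof* Below, $o(1)$ denotes a real or complex quantity that tends to zero with $\theta$, uniformly under (5).

*Step 1: parameters.* Put $\zeta=\lambda+i/2$, $\zeta'=\lambda'+i/2$ and
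$$\Lambda=(1-\alpha\zeta')(1-\beta\zeta),\qquad b=\frac{\beta}{1-\beta\zeta},\qquad u=\frac{(1+\Lambda)b}{2\alpha},$$
$$z_0=\frac{\alpha(1+u)}{1-\Lambda},\qquad\xi=\frac{\lambda-\lambda'}{1+u}.$$
By (5), $\beta=o(\alpha)$, and both $\alpha\lambda'$ and $\beta\lambda$ are $o(\alpha^2)$. Hence $\Lambda=e^{g-iP}$ with
$$g=(1+o(1))\alpha^2/8,\qquad P=(1+o(1))\alpha/2.$$
In particular $|\Lambda|>1$ and $|z_0|=2+o(1)$. Also $u=(1+o(1))\beta/\alpha$. Since $\lambda\beta/\alpha\le2\lambda'$, this gives
$$\xi=(1+o(1))\lambda,\qquad\operatorname{Im}\xi=o(\lambda'),\qquad\xi u=\lambda\beta/\alpha+o(\lambda'). \tag{7}$$

*Step 2: disjoint discs.* Let $\Delta$ be the closed disc with centre $z_0$ and radius $0.45\alpha$. We show that the discs $\Lambda^j\Delta$, $j\ge0$, are disjoint.

Otherwise some $\Lambda^j$ with $j\ge1$ is a ratio of two points of $\Delta$. Then $|\Lambda^j-1|\le(0.45+o(1))\alpha$, so its principal logarithm has modulus at most $0.46\alpha$. Thus $jg\le0.46\alpha$, which gives $jP\le1.84+o(1)<\pi$. The principal argument is therefore $-jP$. But then $jP\le0.46\alpha<P$, a contradiction.

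*Step 3: the map.* Put
$$\delta=\frac{\alpha\lambda'}{50\lambda},\qquad R=\frac{|b|}2+2\delta=o(\alpha),\qquad\sigma=\frac R{0.4\alpha}.$$
Let $h_0$ be the odd continuous function that equals $t$ on $[0,R]$, decreases with slope $-\sigma$ to zero at $R+0.4\alpha$, and then stays zero. Let $h$ be its convolution with a fixed even mollifier rescaled to $[-\delta,\delta]$. On $[0,\infty)$ we have
$$0\le h(t)\le t,\qquad-\sigma\le h'\le1,\qquad|h''|=O(1/\delta).$$
Moreover $h(t)=t$ for $t\le|b|/2+\delta$, and $h(t)=0$ for $t\ge0.45\alpha$.

Set $B(z)=h(|z|)z/|z|$, with $B(0)=0$, and define
$$H(x)=\sum_{j\ge0}\Lambda^jB(\Lambda^{-j}x-z_0),\qquad F(x)=(\zeta-\xi)x+\xi H(x).$$
The terms of $H$ have disjoint supports that tend to infinity, so $F$ is $C^\infty$.

*Step 4: the class.* With $t=|z|$ and $v=z/t$ viewed as a real vector,
$$B'(z)=\frac{h(t)}tI+\Big(h'(t)-\frac{h(t)}t\Big)vv^T.$$
Since $|h'(t)-h(t)/t|\le t\sup|h''|$, we have $\|B''\|=O(1/\delta)$. On each disc, $H'$ is a rotated copy of $B'$, stretched by $|\Lambda|^j\ge1$. Hence $H'$ is symmetric, has eigenvalues in $[-\sigma,1]$, and is $O(1/\delta)$-Lipschitz.

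We have $\zeta-\xi=\zeta'+\xi u$ and $\lambda\sigma=1.25\lambda\beta/\alpha+0.1\lambda'+o(\lambda')$. By (5) and (7), every unit vector $v$ satisfies
$$\begin{aligned}v^TF'(x)v&\ge\lambda'+\operatorname{Re}(\xi u)-\sigma\operatorname{Re}\xi-|\operatorname{Im}\xi|\\&=0.9\lambda'-0.25\lambda\beta/\alpha+o(\lambda')\ \ge\ \lambda'/3.\end{aligned}$$
Also $\|F'\|\le|\zeta|+2|\xi|\le1$. If $\nu>0$, then for an absolute constant $C$,
$$\|F'(x)-F'(y)\|\le C\lambda\min\{1,|x-y|/\delta\}\le C\lambda\delta^{-\nu}|x-y|^\nu.$$
By (6), $\lambda\delta^{-\nu}\le(50\theta)^\nu$. Thus $F\in\mathcal F_\nu(\lambda'/3)$ when $\theta$ is small.

*Step 5: the run.* For $j\ge0$ put
$$x_{2j-1}=\Lambda^j(z_0+b/2),\qquad x_{2j}=\Lambda^j(z_0-b/2).$$
At these two points $F(x)=\zeta x-\xi\Lambda^jz_0$, so $F_{k+2}=\Lambda F_k$. The definitions of $z_0$ and $\xi$ give
$$x_0-x_{-1}=-b,\quad F_0-F_{-1}=-\zeta b,\quad x_1-x_0=-\alpha,\quad F_1-F_0=-\zeta'\alpha.$$
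Consequently $\Lambda(F_0+\zeta b)=F_0-\alpha\zeta'$, whose unique solution is $F_0=1$. Then $\beta F_{-1}=b$.

The secant quotients therefore alternate between $\zeta$ and $\zeta'$, and
$$x_{2j+1}=x_{2j}-\alpha F_{2j},\qquad x_{2j+2}=x_{2j+1}-\beta F_{2j+1}.$$
This is a run of Algorithm 1. Finally, $F_{2j}=\Lambda^j$ and $F_{2j+1}=(1-\alpha\zeta')\Lambda^j$, with $|1-\alpha\zeta'|>1$. □

We first apply the construction to the parameter of [1].

**Theorem 2** *Let $0\le\nu\le1$, $0<\mu\le1/10$ and $0\le r\le1$. Put $\phi_\kappa(\zeta)=\kappa(\operatorname{Re}\zeta+r)$ and*
$$\kappa_*=\min\Big\{\frac\mu{\mu+r},\ (\mu+r)^{\frac{1-\nu}{1+\nu}}\Big\}.$$
*The following hold with positive constants depending only on $\nu$.*

(i) *If $\kappa\le c\kappa_*$, then $\|F_k\|\le2\exp(-k\kappa\mu(\mu+r)/2)$ on $\mathcal F_\nu(\mu)$.*

(ii) *If $\kappa\ge C\kappa_*$, some $C^\infty$ planar map in $\mathcal F_\nu(\mu)$ has a divergent run.*

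(iii) $\displaystyle\inf_{\kappa>0}N_\nu(\phi_\kappa,\mu,\epsilon)=\Theta\Big(\max\big\{\mu^{-2},\ \mu^{-1}(\mu+r)^{-2/(1+\nu)}\big\}\log\frac1\epsilon\Big).$

*Proof* Write $\rho=\mu+r\le2$.

(i) Take $c\le1/8$, so that $\phi_\kappa\le1$. We apply Lemma 3 with $\underline\alpha=\kappa\rho$. If $\mu\le\lambda\le\rho$, then $\phi_\kappa\le2\kappa\rho$, and (a) follows from $8\kappa\rho\le\mu$. If $\lambda>\rho$, then $\phi_\kappa\le2\kappa\lambda$, and (a) holds provided $8\kappa\lambda\le\rho$. This is automatic for $\nu=0$.

In the remaining case $\nu>0$ and $\lambda>\rho/(8\kappa)$. Condition (b) then holds if
$$2\kappa^\gamma\le c_\nu(\rho/8)^{\gamma-1}.$$
Since $(\gamma-1)/\gamma=(1-\nu)/(1+\nu)$, this is true for small $c$.

(ii) Take $\theta$ from Lemma 5, and put $M=24/\theta$ and $C=32M/\theta$. If $\kappa\rho\ge8\mu$, use Lemma 4 with $\lambda=\mu$. Otherwise $\kappa<8$, and the hypothesis forces $\kappa\ge C\rho^{(1-\nu)/(1+\nu)}$.

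Choose $\lambda'=3\rho$ and $\lambda=M\rho/\kappa$. Then
$$\frac{3\rho}\theta\le\lambda\le\frac MC\rho^{2\nu/(1+\nu)}\le\frac\theta{16},\qquad M\rho\le\alpha\le16\lambda,\qquad\frac\beta{\lambda'}\le2\kappa\le\frac{2\alpha}\lambda.$$
These inequalities imply (5). For $\nu>0$ they also give $\lambda^{2\gamma}\le\rho^2\le\theta\alpha\lambda'$, which is (6). Lemma 5 supplies a divergent run for a map in $\mathcal F_\nu(\rho)\subseteq\mathcal F_\nu(\mu)$.

(iii) The maximum in the statement equals $1/(\kappa_*\rho\mu)$, so (i) gives the upper bound. If $\kappa\ge C\kappa_*$, the runs in (ii) never reach $\epsilon$. If $\kappa<C\kappa_*$, Lemma 4 with $\lambda=\mu$ gives the lower bound. □

**Remark 1** In suitable units these runs begin with $d_0=-F_0$, as in [1]. Put $d=\lambda_0+r$ and replace $(F,r,\kappa)$ by $(F/d,\,r/d,\,\kappa d^2)$. The iterates, $L/\mu$ and $\kappa L^2$ are unchanged, and the first step length becomes the new $\kappa$.

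**Remark 2** For fixed $\eta$, restoring the conjugate terms does not improve the order of the threshold. Consider $x_{k+1}=x_k+\kappa d_k$ with direction (2) and $\tau_k\le2/(\lambda_k+r)$, which covers the choice tested in [1]. Take $F(x)=(\mu+i/2)x$ and $x_0\neq0$. Formula (2) gives $d_k=-(\rho+ib_k)F_k$ for $k\ge1$, where $b_k>0$ is $\kappa\|d_{k-1}\|^2/2$ divided by the denominator in (2).

For $k\ge2$ that denominator is at most $(\eta+4\kappa)\|d_{k-1}\|^2/\rho$. The ratios $x_{k+1}/x_k$ are never real, so no iterate vanishes, and
$$\operatorname{Re}\frac{x_{k+1}}{x_k}\ge1+\kappa\rho\Big(\frac{\kappa}{4\eta+16\kappa}-\mu\Big).$$
The run thus diverges when $\mu\le1/32$ and $\kappa>8\eta\mu$. By comparison, $\kappa_*\ge\mu/2$.

We next optimize over all rules of memory one.

**Theorem 3** *Let $0<\nu\le1$, and take $\theta$ from Lemma 5.*

(i) *The rule $c_\nu(\operatorname{Re}\zeta)^\gamma$ is $\nu$-universal and needs $O(\mu^{-1-\gamma}\log(1/\epsilon))$ iterations.*

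(ii) *Every $\nu$-universal rule of memory one satisfies $\varphi(\lambda)\le3\lambda^\gamma/\theta$ for all $\lambda\le\theta/8$. Consequently,*
$$N_\nu(\phi,\mu,\epsilon)\ge\frac\theta6\,\mu^{-1-\gamma}\log\frac1\epsilon\qquad\text{for every }\mu\le\theta/8.$$

*Proof* Part (i) is Lemma 3 with $\underline\alpha=c_\nu\mu^\gamma$.

For (ii), Lemma 4 gives $\varphi(t)<8t$ on $(0,1/10]$. Suppose that
$$S=\{t\in(0,\theta/8]:\varphi(t)>3t^\gamma/\theta\}$$
is nonempty. Choose $\lambda\in S$ with $\varphi(\lambda)/\lambda>\frac12\sup_{t\in S}\varphi(t)/t$. Put $\alpha=\varphi(\lambda)$, $\lambda'=\theta\alpha/8$ and $\beta=\varphi(\lambda')$. The first two conditions of (5) hold. So does (6), because $\theta\alpha\lambda'=\theta^2\alpha^2/8>\lambda^{2\gamma}$.

If $\beta/\lambda'>2\alpha/\lambda$, then $\beta>(3/\theta)\lambda^{\gamma-1}\lambda'\ge(3/\theta)(\lambda')^\gamma$. This puts $\lambda'$ in $S$ and contradicts the choice of $\lambda$. Hence all of (5) holds, and Lemma 5 contradicts universality. So $S$ is empty, and Lemma 4 gives the bound on $N_\nu$. □

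To treat longer memories, we need to realize longer periodic patterns. We use Kirszbraun's theorem [16]: a nonexpansive map from any subset of $\mathbb R^2$ into $\mathbb R^2$ has a nonexpansive extension to $\mathbb R^2$.

**Lemma 6** *For each $q\ge1$ there is $\theta_q\in(0,1/10)$ with the following property. Let $\alpha_k>0$ and $t_k\in(0,1/10]$ have period $q$, and put $A=\min\{1,\max_k\alpha_k\}$. Suppose that some $m>0$ satisfies*
$$m\le\theta_qA,\qquad E:=\sum_{k=0}^{q-1}\alpha_k|t_k-m|\le\theta_qmA. \tag{8}$$
*Given $x_0\in\mathbb C$ and $F_0\ne0$, define*
$$s_k=-\alpha_kF_k,\qquad x_{k+1}=x_k+s_k,\qquad F_{k+1}=F_k+(t_k+i/2)s_k.$$
*Then $|F_k|\to\infty$, and there are $\mu>0$ and $F\in\mathcal F_0(\mu)$ with $F(x_k)=F_k$ for all $k\ge0$.*

*Proof* Throughout, $\theta_q$ is sufficiently small in terms of $q$.

*Step 1: growth.* Write $F_{l+1}/F_l=1-\alpha_l(t_l+i/2)=e^{g_l-i\psi_l}$ with $0<\psi_l<\pi$, and put $\bar\alpha_l=\min\{1,\alpha_l\}$. Then
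$$\bar\alpha_l/3\le\psi_l\le2\bar\alpha_l,\qquad g_l\ge\bar\alpha_l^2/10-2\bar\alpha_lt_l. \tag{9}$$
For $\alpha_l\le1$, these follow from $\tan\psi_l=\alpha_l/(2-2\alpha_lt_l)$ and $e^{2g_l}\ge(1+\alpha_l^2/4)(1-2\alpha_lt_l)$. For $\alpha_l\ge1$, both $g_l$ and $\psi_l$ increase with $\alpha_l$, and $\psi_l<2$.

For $j<k$, let $G$ and $\Psi$ be the sums of $g_l$ and $\psi_l$ over $j\le l<k$. By (8), the sum of $\bar\alpha_lt_l$ over one period is at most $(q+1)\theta_qA^2$. The sum of $\bar\alpha_l^2$ over one period is at least $A^2$. Hence
$$\begin{aligned}G&\ge\frac{(k-j)A^2}{40q}&&\text{if }k-j\ge q,\\G&\ge\frac1{10}\sum_{l=j}^{k-1}\bar\alpha_l^2-2(q+1)\theta_q&&\text{if }k-j<q.\end{aligned}\tag{10}$$
In particular $|F_k|\to\infty$, and $|F_j|\le2|F_k|$ whenever $j\le k$.

*Step 2: separation.* We claim that
$$\Psi\ge A/3\quad\Longrightarrow\quad|F_k-F_j|\ge\frac A{80q}|F_k|. \tag{11}$$
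If $\Psi\le\pi$, then $|1-F_j/F_k|\ge\sin(A/3)\ge A/4$. If $\Psi>\pi$, then (9) gives $\sum_{l=j}^{k-1}\bar\alpha_l>1$. Thus $(k-j)A>1$, and also $\sum_{l=j}^{k-1}\bar\alpha_l^2>1/q$ when $k-j<q$. In both cases of (10) we get $G\ge A/(40q)$. Therefore $|1-F_j/F_k|\ge1-e^{-G}\ge A/(80q)$.

*Step 3: difference quotients.* Put $\mu=\min\{m/2,t_0,\dots,t_{q-1}\}$ and $w=\mu+\frac15+\frac i2$. We show that, for all $j<k$, the points $x_j$ and $x_k$ are distinct and
$$|Q-w|\le\frac15,\qquad\text{where }Q=\frac{F_k-F_j}{x_k-x_j}. \tag{12}$$

Suppose first that $\Psi\le\pi/4$. The steps $s_j,\dots,s_{k-1}$ lie in a sector of opening $\pi/4$, so their sum is nonzero. The number
$$z=Q-\mu-\frac i2=\frac{\sum(t_l-\mu)s_l}{\sum s_l}$$
satisfies $|z|\le\sqrt2/10$ and $\operatorname{Re}z\ge|z|/\sqrt2$. Hence $|z|^2\le\frac25\operatorname{Re}z$, which is (12).

Now suppose that $\Psi>\pi/4$, so that (11) applies. Write
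$$F_k-F_j=(m+i/2)(x_k-x_j)+W_{j,k},\qquad W_{j,k}=\sum_{l=j}^{k-1}(t_l-m)s_l.$$
Let $k'\le k$ be the largest index congruent to $j$ modulo $q$. A shift by one period multiplies every $F_l$ and $s_l$ by the same number. Therefore
$$W_{j,k'}=\chi\,(F_{k'}-F_j),\qquad\chi=\frac{W_{j,j+q}}{F_{j+q}-F_j}.$$
A full period turns through an angle of at least $A/3$, and $|W_{j,j+q}|\le2E|F_{j+q}|$. So (11) gives $|\chi|\le160qE/A$.

For the remaining indices, $|W_{k',k}|\le2E|F_k|$. Also $|F_k-F_{k'}|\le4qA|F_k|$, because each increment is at most $\min\{2\alpha_l,4\}|F_k|$. Using (11) again, we obtain a constant $C_q$ with
$$|W_{j,k}|\le C_q\frac EA|F_k-F_j|\le\frac m4|F_k-F_j|.$$
It follows that $x_j\ne x_k$ and $|Q-m-i/2|\le m/2$. Since $|m+i/2-w|\le\frac15-\frac m2$, this proves (12).

*Step 4: extension.* By (12), the map $x_k\mapsto5(F_k-wx_k)$ is nonexpansive. Let $T$ be a nonexpansive extension and put $F(x)=wx+T(x)/5$. This map is $\mu$-strongly monotone, and its Lipschitz constant is at most $|w|+\frac15<1$. □

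**Theorem 4** *For every finite $p$ and every rule of memory $p$, there is a strongly monotone, 1-Lipschitz planar map on which Algorithm 1 has a divergent run.*

*Proof* Suppose that some rule has no such run. Any finite word with letters in $(0,1/10]$ extends periodically to a sequence $(t_k)$ and determines steps $\alpha_k=\varphi(t_{k-p},\dots,t_{k-1})$. No word can satisfy (8). Otherwise Lemma 6 would give a divergent run, started from $x_0,\dots,x_p$ and scaled so that $|F_p|=1$.

Put $\theta=\min_{q\le3p}\theta_q$ and $K=(1+1/\theta)^p$. Write $t^{[j]}$ for $j$ copies of $t$.

*Step 1: small quotients produce small steps.* Let $0<t\le m\le\theta/K$, and define
$$b_j=\varphi(m^{[p-j]},t^{[j]}),\qquad\sigma_j=m+\sum_{l<j}b_l.$$
We claim that $b_j\le\sigma_j/\theta$ for $0\le j<p$.

Suppose that $j$ is the first index at which this fails. Then $\sigma_j\le Km\le\theta$ and $\sigma_j<\theta b_j$. For the word $(m^{[p]},t^{[j]})$, the steps carrying the letter $t$ are $b_0,\dots,b_{j-1}$, and the next step is $b_j$. Thus $m\le\sigma_j\le\theta A$ and $E\le m\sigma_j\le\theta mA$. This is (8), a contradiction. The claim follows, and gives
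$$\sum_{l<p}b_l\le Km. \tag{13}$$

*Step 2: some step must jump.* For $0\le j\le p$, put $u_j(t)=\varphi(t^{[p-j]},(1/10)^{[j]})$. By (13) with $m=t$, we have $u_0(t)\to0$ as $t\to0$. On the other hand, $u_p$ is a positive constant.

Let $j\ge1$ be the least index with $\limsup_{t\to0}u_j(t)>0$, and fix $d\in(0,1)$ below this upper limit. Put $m=\theta d/(2K)$, and choose $t\le m$ so that
$$u_j(t)>d,\qquad\sum_{l<j}u_l(t)\le\theta md/2.$$
For the word $(m^{[p]},t^{[p]},(1/10)^{[j]})$ we have $A\ge d$. By (13),
$$E\le Km^2+\sum_{l<j}u_l(t)\le\theta md.$$
This word satisfies (8), which is the required contradiction. □

The recursion in Theorem 1 escapes Theorem 4 because its one stored number depends on the entire history. It gives the new quotient the weight $1/2$, and this weight cannot be raised.

**Corollary 1** *Let $1/2<v<1$ and $\kappa>0$. For every sufficiently small $\alpha_0>0$, iteration (3) with $\alpha_k=\alpha_{k-1}^{1-v}(\kappa\lambda_k)^v$ has a divergent run on some strongly monotone, 1-Lipschitz planar map.*

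*Proof* Fix $d\in(0,\theta_3]$ with $(\kappa d)^v\le\theta_3/2$. Put $t_0=m=d\alpha_0$, $\alpha_1=(\kappa d)^v\alpha_0$ and $t_2=1/10$. Define $\alpha_2$ and $t_1$ by
$$\alpha_2^{1-v}(\kappa t_2)^v=\alpha_0,\qquad\alpha_1^{1-v}(\kappa t_1)^v=\alpha_2.$$
The resulting pattern of period three obeys the recursion with $\lambda_{k+1}=t_k$.

Since $1/(1-v)>2$, we have $\alpha_2=o(\alpha_0^2)$ and $t_1=o(\alpha_0)$ as $\alpha_0\to0$. For small $\alpha_0$, it follows that $A=\alpha_0$ and $E\le m\alpha_1+\alpha_2\le\theta_3mA$. Apply Lemma 6. □

## Conclusion

We have determined how far the inverted spectral parameter of [1] can be used without a line search or projection. With a Lipschitz Jacobian and no shift, it attains the best order possible for residual steps, without knowledge of $\mu$. Under every weaker Hölder condition it loses a power of $\mu$, which we found exactly. For merely Lipschitz maps, no function of a fixed window of secant quotients always converges, while geometric averaging with the previous step restores the optimal rate.

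These results make no assertion about SASCGM with its safeguards in place. We have not determined the best constants in the thresholds, or the optimal exponent for memory $p\ge2$ when $0<\nu<1$.
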